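\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pl}{pl}
\DeclareMathOperator{\bpa}{m}
\DeclareMathOperator{\cq}{q}
\DeclareMathOperator{\dist}{dist}

\title{Partial-Label Learning with a Reject Option\\ at the Exact Minimax Risk}
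\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annotators often supply a set of candidate labels instead of a single class.
Nearest-neighbor methods learn consistently from such data under suitable assumptions, but their guarantees leave open how much accuracy the ambiguity must cost.
We propose a Dempster-Shafer neighborhood rule with a reject option that is strongly risk-consistent for every distribution, and we prove that it is minimax optimal.
With $n$ instances, $d$ features, H\"older smoothness $\beta\le1$, and at most $\bar s$ candidates on average, its excess risk is of order $(\log\bar s/n)^{\beta/(2\beta+d)}$, whatever the number of classes.
For growing $\bar s$, we determine the minimax excess risk including its leading constant, and the rule attains this constant without knowing the smoothness or $\bar s$.
For the error on the true labels, we obtain the exact constant under independent label flipping and the optimal rate under label alignment with a margin condition.
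The exact constants rest on holding the vote at a randomly displaced copy of the query.
\end{abstract}

\section{Introduction}
Labeling data precisely is expensive, and an annotator who hesitates between several classes may simply report all of them.
Partial-label learning (PLL; \citealp{HB06,CST11}) trains classifiers on such candidate sets.
When errors are costly, one also wants a reject option, which hands doubtful instances to a human.

\citet{FKB25} combine both in \textsc{Dst-Pll}, a $k$-nearest-neighbor method built on Dempster-Shafer theory.
Their main result (Theorem~4.6 there) states that the classifier is risk-consistent if the candidate sets follow a specific parametric distribution.
It gives no rate and does not cover the reject option.
The strongest later guarantee for neighborhood methods known to us is by \citet{EMLD26}.
Their adaptive classifier is consistent whenever the most frequent candidate is the most probable class.
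Its error bound depends on $\log n$ and on the logarithm of the number $l$ of classes.

In this work, we determine the best possible guarantee and attain it.
The price of ambiguity turns out to be a factor $\log\bar s$ in the sample size, where $\bar s$ bounds the mean number of candidates.
Neither $\log n$ nor $l$ enters.

\textbf{Contributions.}
Our results all concern one algorithm, whose only input besides the data is the cost of rejecting.
\begin{itemize}
\item \emph{Consistency without assumptions.} The algorithm, including its reject option, is strongly risk-consistent for every distribution (Theorem~\ref{thm:cons}). This is false for \textsc{Dst-Pll} (Proposition~\ref{prop:dst}).
\item \emph{Exact minimax risk.} Our main result gives the asymptotic minimax excess risk over H\"older classes with its constant, for every rejection cost, and shows that the algorithm attains it (Theorem~\ref{thm:exact}). We do the same for the true-label error in the standard flipping model. To our knowledge, these are the first exact minimax constants in PLL.
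\item \emph{Optimal fast rates.} Under a margin condition, we give upper and lower bounds that match up to constants simultaneously in $n$, $\bar s$, and $l$ (Theorem~\ref{thm:margin}). They replace the factor $\log(nl)$ that results from \citet{EMLD26} by $\log\bar s$.
\end{itemize}

\textbf{Structure of the paper.}
Section~\ref{sec:rw} reviews earlier work and Section~\ref{sec:setting} fixes the setting.
Section~\ref{sec:method} presents the method and its guarantees, and Section~\ref{sec:concl} concludes.
The appendices contain the proofs.

\section{Related Work}\label{sec:rw}
Section~\ref{sec:rw1} covers guarantees for PLL. Section~\ref{sec:rw2} covers the statistical results and techniques that we build on.

\subsection{Partial-Label Learning}\label{sec:rw1}
\citet{HB06} let the nearest neighbors vote for their candidates.
\citet{CST11} and \citet{LD14} analyze learning under a bound on the ambiguity degree.
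\citet{Lv20} and \citet{CRB20} study the minimum loss, and \citet{Feng20} derive consistent methods for uniformly generated candidate sets.
\citet{CBR21} obtain exponential rates under assumptions that force the classes to be separated.

Two works are closest to ours.
The first is \citet{FKB25}, from which we take the reject risk and the idea of treating candidate sets as evidence.
Their consistency theorem is phrased with the training risk.
Its proof argues that this risk tends to zero, although the Bayes risk under their assumption is positive (see Section~\ref{sec:cons}).
We therefore work with the population risk and do not use their theorem.

The second is \citet{EMLD26}.
They prove strong Bayes consistency for label-aligned distributions and show that no algorithm is Bayes consistent on a strictly larger family.
With probability $1-\delta$, their excess error is at most
\begin{equation}\label{eq:emld}
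\delta+\PP_X\big(\operatorname{adv}(X)\le C\max\{2\log n,\log(l/\delta)\}/n\big).
\end{equation}
Here, the advantage $\operatorname{adv}(x)$ is the largest product of the mass of a ball around $x$ and the squared lead that the best label keeps in all smaller concentric balls.
We compare with \eqref{eq:emld} after Theorem~\ref{thm:margin}.

\subsection{Reject Options and Minimax Theory}\label{sec:rw2}
Rejecting at a fixed cost goes back to \citet{Chow70}, and \citet{HW06} give rates for plug-in rules.
\citet{AT07} establish the minimax rates of binary classification under a margin condition; our Theorem~\ref{thm:margin} follows their scheme and adds the optimal dependence on the candidate sets.
\citet{Sam12} derives exact risk expansions of weighted nearest neighbors for a fixed binary distribution.
Adaptation by hold-out validation is standard \citep{Mas07}.

Our kernel is the optimal-recovery kernel of sup-norm regression \citep{Kor93,Don94,Ber04}.
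Our constant has the same form as the sup-norm constant, with the number of candidates in place of the number of disjoint windows.
A direct plug-in argument does not yield it, because that argument pays the smoothing bias twice, once for the best label and once for the predicted one.
We remove one of the two terms by perturbing the query.
Perturbed inputs also appear in vicinal risk minimization \citep{CWBV00}, and \citet{XSC20} study perturbed queries as a corruption of nearest-neighbor classifiers.
Lemma~\ref{lem:max} adapts a device of \citet{Min17}, and Lemma~\ref{lem:plant} uses the strong-converse argument of \citet{Ari73}.

\section{Problem Statement and Notations}\label{sec:setting}
This section defines the risks that we study and recalls the parts of Dempster-Shafer theory that we need.

\subsection{Partial-Label Learning (PLL) with Reject Option}
Let $\cY=[l]$ with $l\ge3$.
The triple $(X,Y,S)\sim\PP$ consists of features $X\in\RR^d$, a hidden label $Y$, and a candidate set $S\subseteq\cY$ with $Y\in S$.
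We observe $n\ge16$ independent copies $(x_i,s_i)$ of $(X,S)$ and write
\[
\pi_y(x)=\PP(y\in S\mid X=x),\qquad \eta_y(x)=\PP(Y=y\mid X=x).
\]
Norms are Euclidean and $\log$ is the natural logarithm.

A rule $\Gamma$ maps $x$ to an \emph{action} in $\{0\}\cup\cY$, where $0$ means reject.
Rules may be randomized, and their risks average over this randomness.
For a rejection cost $\lambda\in(0,1]$, the reject risk of \citet{FKB25} with the minimum loss is
\[
\risk_\lambda(\Gamma)=\PP\big(\Gamma(X)\ne0,\ \Gamma(X)\notin S\big)+\lambda\,\PP\big(\Gamma(X)=0\big).
\]
For $\lambda=1$, rejecting never helps, and we recover the risk in their consistency theorem.
Put $V_y=\ind{y\in S}$, $V_0=\pi_0=1-\lambda$, and $\pi_*=\max_a\pi_a$, where $a$ always ranges over actions.
Since $\risk_\lambda(\Gamma)=1-\EE V_{\Gamma(X)}$, the least risk is $\risk^*_\lambda=1-\EE\pi_*(X)$ and the excess risk is
\[
\ex_\lambda(\Gamma)=\EE\big[\pi_*(X)-\pi_{\Gamma(X)}(X)\big].
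\]
The excess error of a classifier $g$ on the true labels is $\ex_{0/1}(g)=\EE[\max_y\eta_y(X)-\eta_{g(X)}(X)]$.
For a trained rule, both quantities are conditional on the data.

We call $\PP$ \emph{label-aligned} if, for almost every $x$, each maximizer of $y\mapsto\pi_y(x)$ maximizes $y\mapsto\eta_y(x)$.
This includes the condition of \citet{EMLD26}.
An example is the \emph{flipping model} with parameter $p\in(0,1)$, in which each label other than $Y$ joins $S$ independently with probability $p$ \citep{Lv20}.
In this model,
\begin{equation}\label{eq:flip}
\pi_y=p+(1-p)\eta_y\qquad\text{and}\qquad\ex_1(g)=(1-p)\,\ex_{0/1}(g).
\end{equation}

\subsection{Dempster-Shafer Theory (DST)}
A basic probability assignment (bpa) $\bpa$ is a probability distribution on the non-empty subsets of $\cY$.
The plausibility of a label is $\pl_{\bpa}(y)=\sum_{A\ni y}\bpa(A)$.
The conjunctive combination $\cq$ of $\bpa_1,\dots,\bpa_k$ is the distribution of the intersection of independent sets drawn from the $\bpa_i$.
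Hence,
\begin{equation}\label{eq:pl}
\pl_{\cq}(y):=\sum_{A\ni y}\cq(A)=\prod_i\pl_{\bpa_i}(y).
\end{equation}
Yager's rule turns $\cq$ into a bpa $\tilde\bpa$ by moving the mass of $\emptyset$ to $\cY$.
For a test instance, \textsc{Dst-Pll} lets each of the $k$ nearest neighbors put mass $1/2$ on $s_i$ and $1/2$ on $\cY$.
It predicts the label $\hat y$ with the largest $\tilde\bpa(\{y\})$ if this mass is positive, and it accepts if and only if $\tilde\bpa(\{\hat y\})>\pl_{\tilde\bpa}(y)$ for all $y\ne\hat y$.

\section{Our Method: Anchored DST-PLL}\label{sec:method}
Algorithm~\ref{alg} states the method.
Sections~\ref{sec:pred} and~\ref{sec:rej} explain its predictions and rejections.
Sections~\ref{sec:cons} to~\ref{sec:fast} give the guarantees, and Section~\ref{sec:time} discusses the runtime.

\begin{algorithm}[t]
\caption{Anchored DST-PLL}\label{alg}
\begin{algorithmic}[1]
\item[\textbf{Input:}] Data $(x_i,s_i)_{i\le n}$ and cost $\lambda\in(0,1]$; let $n_2=\lceil n/\log n\rceil$ and $n_1=n-n_2$;
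\item[\textbf{Vote}] $\Gamma_{h,b,\zeta}$ at a query $x$:
\STATE Draw a fresh $Z$ with density proportional to $K_b(z)=(1-\|z\|^b)_+$ and set $u\leftarrow x+\zeta hZ$
\STATE $w_i\leftarrow K_b((u-x_i)/h)$ for $i\le n_1$, and $W\leftarrow\sum_{i\le n_1}w_i$
\STATE Let $\bpa_i$ put mass $1-2^{-w_i}$ on $s_i$ and the rest on $\cY$, and compute $\pl_{\cq}$ by \eqref{eq:pl}
\STATE $\hat y\leftarrow$ the smallest maximizer of $\pl_{\cq}(y)$
\STATE \textbf{return} $\hat y$ if $\pl_{\cq}(\hat y)\ge2^{-\lambda W}$, and $0$ otherwise
\item[\textbf{Output:}] The vote $\Gamma_n$ with the least empirical risk on the last $n_2$ instances, among all $h,b\in\{1/n,2/n,\dots,1\}$ and $\zeta\in\{0,1\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Making Predictions}\label{sec:pred}
\textbf{Anchor.}
The neighborhood is centered at an \emph{anchor} $u$.
For $\zeta=1$, the anchor is displaced from the query by noise drawn from the same kernel that weights the neighbors.
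Given the anchor, the query then has exactly the distribution of a weighted neighbor.
So the weighted frequency of a label estimates its success rate on the queries that arrive at this anchor, and the predicted label incurs no smoothing bias.

\textbf{Evidence weighting and combination.}
As in \citet{Den95}, distant neighbors give weaker evidence; the weight $w_i=1$ yields the bpa of \textsc{Dst-Pll}.
We predict the most plausible label.
With the scores $T_a=\sum_{i\le n_1}w_iV_{a,i}$, where $V_{a,i}$ is $V_a$ evaluated at $s_i$, equation \eqref{eq:pl} gives $\pl_{\cq}(y)=2^{T_y-W}$.

\subsection{Proposed Reject Option}\label{sec:rej}
The threshold $2^{-\lambda W}$ shrinks with the total amount $W$ of evidence.
Acceptance is equivalent to $T_{\hat y}\ge(1-\lambda)W=T_0$, so \emph{a vote returns an action of maximal score}.
For $\lambda=1$, it never rejects, and we write $g_n$ for $\Gamma_n$.

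\begin{example}
Let three neighbors have the sets $\{1,2\}$, $\{1,3\}$, $\{3\}$ and the weights $1$, $1/2$, $1/2$.
The labels $1,2,3$ have plausibilities $2^{-1/2}$, $1/2$, $1/2$, and $W=2$.
We predict label $1$ and accept if $\lambda\ge1/4$.
\end{example}

\subsection{Consistency}\label{sec:cons}
We first record how far \textsc{Dst-Pll} itself can be taken. Distance ties are broken at random.

\begin{proposition}\label{prop:dst}
The following hold for \textsc{Dst-Pll} with $k$ neighbors.
\begin{enumerate}
\item[(i)] If $k\to\infty$, $k/n\to0$, and $y\mapsto\pi_y(X)$ has a unique maximizer almost surely, then its classifier satisfies $\EE\ex_1\to0$.
\item[(ii)] There is a label-aligned distribution on which its classifier has $\EE\ex_1\ge1/8$ for all $n$ and $k$.
\item[(iii)] If $k\to\infty$, $k/n\to0$, and $\max_y\pi_y(X)<1$ almost surely, then its rejection probability tends to one.
\end{enumerate}
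\end{proposition}

The distribution in Assumption~4.4 of \citet{FKB25} has parameters $p_1\ge p_2\ge p_3>0$ that sum to one.
The dominant label has $\pi_y=\eta_y=p_1+p_2$, and all others have $\pi_y\le p_1+2p_3/3$.
Thus, it is label-aligned, $\risk_1^*=p_3$, and both (i) and (iii) apply: with growing $k$, the classifier is consistent, but almost all of its predictions are rejected.
Our method avoids both (ii) and (iii).

\begin{theorem}\label{thm:cons}
For every distribution $\PP$ and every $\lambda\in(0,1]$, the following hold almost surely as $n\to\infty$:
\begin{enumerate}
\item[(i)] $\risk_\lambda(\Gamma_n)$ and the empirical risk of $\Gamma_n$ on the held-out instances converge to $\risk_\lambda^*$, and
\item[(ii)] $\ex_{0/1}(g_n)\to0$ if $\PP$ is label-aligned.
\end{enumerate}
\end{theorem}

The proof follows classical arguments for kernel rules \citep{DGL96}.
Part (ii) matches the consistency guarantee of \citet{EMLD26}. The next two sections go beyond it.

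\subsection{Exact Minimax Risk}
Rates require some regularity.
For $\beta\in(0,1]$ and $L>0$, let $\mathcal H(\beta,L)$ contain the functions $f$ on $\RR^d$ with $|f(x)-f(x')|\le L\|x-x'\|^\beta$ for all $x,x'$.
Throughout, $3\le\bar s\le l$ and $\log\bar s\le n$.

\begin{assumption}\label{ass:smooth}
$X\in[0,1]^d$ and $\EE[\,|S|\mid X]\le\bar s$ almost surely, and each $\pi_y$ has a version in $\mathcal H(\beta,L)$.
\end{assumption}

The candidates may depend on the instance and on each other in any way.
With $\mathrm{v}_d$ denoting the volume of the unit ball, we define
\[
\rho=\Big(\frac{\log\bar s}{n}\Big)^{\frac{\beta}{2\beta+d}},
\qquad
\eps_n(L,\sigma^2,\bar s)=L^{\frac{d}{2\beta+d}}
\bigg(\frac{(d+\beta)(d+2\beta)}{\mathrm{v}_d\,\beta^2}\cdot\frac{\sigma^2\log\bar s}{n}\bigg)^{\frac{\beta}{2\beta+d}}.
\]
Let $\sigma_\lambda^2=\lambda(1-\lambda)$ for $\lambda\le1/2$, and $\sigma_\lambda^2=1/4$ otherwise.
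Fix any set $\mathcal F$ of densities on $[0,1]^d$ that is relatively compact in $L^1$ and contains the uniform density.
For example, $\mathcal F$ may consist of the uniform density and one arbitrary density.
Infima below range over all learners, including those that know the parameters of the class, and $\sim$ means that the ratio tends to one.

\begin{theorem}[Main result]\label{thm:exact}
Fix $d$, $\beta$, $L$, and $\lambda$. Then, the following hold:
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:smooth}, $\EE\ex_\lambda(\Gamma_n)\le C\rho$, where $C$ depends only on $d$, $\beta$, and $L$.
\item[(ii)] Let $\bar s=\bar s_n\to\infty$ with $\log\bar s=o(n)$, and let $l=l_n\ge\bar s$ be arbitrary.
Let $\cP_n$ contain the distributions that satisfy Assumption~\ref{ass:smooth} and whose feature density lies in $\mathcal F$. Then,
\[
\sup_{\PP\in\cP_n}\EE\ex_\lambda(\Gamma_n)\ \sim\ \inf_{\Gamma}\sup_{\PP\in\cP_n}\EE\ex_\lambda(\Gamma)\ \sim\ \eps_n(L,\sigma_\lambda^2,\bar s).
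\]
\item[(iii)] Fix $p\in(0,1)$ and let $l=l_n\to\infty$ with $\log l=o(n)$.
Let $\cP'_n$ contain the flipping models with parameter $p$, all $\eta_y\in\mathcal H(\beta,L)$, and feature density in $\mathcal F$. Then,
\[
\sup_{\PP\in\cP'_n}\EE\ex_{0/1}(g_n)\ \sim\ \inf_{g}\sup_{\PP\in\cP'_n}\EE\ex_{0/1}(g)\ \sim\ \eps_n\Big(L,\frac{p}{1-p},l\Big).
\]
\end{enumerate}
\end{theorem}

The growth of $\bar s$ may be arbitrarily slow or nearly exponential in $n$.
Part (ii) also quantifies the statistical effect of a reject option.
For $\lambda<1/2$, the sample size needed for a given small excess risk shrinks by the factor $4\lambda(1-\lambda)$; for $\lambda\ge1/2$, it is unchanged to first order.
By part (iii), the sample size needed for a given excess error under flipping is asymptotically proportional to the odds $p/(1-p)$ times $\log l$.

\subsection{Fast Rates}\label{sec:fast}
Let $\gamma(x)$ be the difference between the two largest of the values $\pi_0,\pi_1(x),\dots,\pi_l(x)$.

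\begin{assumption}\label{ass:margin}
There are $0\le\alpha<d/\beta$ and $M,c_0>0$ such that $\PP(\gamma(X)\le t)\le Mt^\alpha$ for all $t>0$, and $\PP(\|X-x\|\le t)\ge c_0t^d$ for all $t\in(0,1]$ and all $x$ in the support of $\PP_X$.
\end{assumption}

\begin{theorem}\label{thm:margin}
Let $\cP$ contain the distributions that satisfy Assumptions~\ref{ass:smooth} and~\ref{ass:margin}.
There are $c,C>0$ that do not depend on $n$, $\bar s$, or $l$ such that the following hold:
\begin{enumerate}
\item[(i)] $c\rho^{1+\alpha}\le\inf_\Gamma\sup_{\cP}\EE\ex_\lambda(\Gamma)\le\sup_{\cP}\EE\ex_\lambda(\Gamma_n)\le C\rho^{1+\alpha}$, and
\item[(ii)] $c\rho^{\alpha}\le\inf_g\sup_{\cP^{\rm al}}\EE\ex_{0/1}(g)\le\sup_{\cP^{\rm al}}\EE\ex_{0/1}(g_n)\le C\rho^{\alpha}$, where $\cP^{\rm al}$ contains the label-aligned members of $\cP$ for $\lambda=1$.
\end{enumerate}
The lower bounds require $c_0\le(4\sqrt d)^{-d}$ and $M\ge M_0(d,\alpha,\beta,L,\lambda)$.
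\end{theorem}

On $\cP^{\rm al}$, the advantage is at least of order $\gamma(x)^{2+d/\beta}$.
So \eqref{eq:emld} with $\delta=1/n$ gives the order $(\log(nl)/n)^{\alpha\beta/(2\beta+d)}$.
Part (ii) improves this to $(\log\bar s/n)^{\alpha\beta/(2\beta+d)}$, still adaptively, and shows that no further improvement in order is possible.
Part (i) with $\alpha=0$ shows that Theorem~\ref{thm:exact}~(i) has the optimal order for bounded $\bar s$ as well.

\subsection{Runtime Complexity}\label{sec:time}
A vote needs only the scores of labels that occur in the data, so it takes $\mathcal O(nd+\sum_i|s_i|)$ time.
Unlike Yager's rule, it does not enumerate intersections of candidate sets.
Training evaluates $2n^2$ votes on $n_2$ instances.
We chose this grid for simplicity and have not optimized it.

\section{Conclusions}\label{sec:concl}
We have given a partial-label learner with a reject option that is consistent for every distribution and adaptively attains the minimax rates.
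For growing candidate sets, it also attains the exact minimax constant.
Our rates are limited to smoothness $\beta\le1$, and the constant is a worst case over feature densities.
Exact constants for bounded $\bar s$ or under a margin condition remain open.
We have not evaluated the method empirically.

\appendix
\section{Proofs}\label{app:proofs}
This appendix proves the statements of Section~\ref{sec:method} in order.
It uses the lemmas of Appendix~\ref{app:aux} and the standard results of Appendix~\ref{app:ext}.
We start with notation shared by the proofs.

\textbf{Quantities at an anchor.}
Fix $h$ and $b$, and let $\kappa_j=\int K_b(z)^j\,dz$ for $j=1,2$ and $\bar\mu=n_1\kappa_1h^d$.
For an anchor $u$, put $w=K_b((u-X)/h)\in[0,1]$, $\mu=n_1\EE w$, and $\nu=n_1\EE w^2\le\mu$.
If $\mu>0$, define
\[
\bar\pi_a=\frac{\EE[wV_a]}{\EE w},\qquad
\Delta_a=\max_{a'}\bar\pi_{a'}-\bar\pi_a\in[0,1],\qquad
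D_a=\sum_{i\le n_1}w_i(V_{a,i}-\bar\pi_a),\qquad
v_a=\operatorname{Var}D_a.
\]
The summands of $D_a$ are independent, centered, and lie in $[-1,1]$, and $D_0=0$.
Also, $\EE W=\mu$ and $\operatorname{Var}W\le\mu$.
For a label $y$, $w^2\le w$ gives $v_y\le\mu\bar\pi_y(1-\bar\pi_y)$.
Under Assumption~\ref{ass:smooth}, therefore,
\begin{equation}\label{eq:var}
v_a\le\mu\qquad\text{and}\qquad\sum_av_a\le\mu\bar s.
\end{equation}
Let $\hat a=\hat a(u)$ be the action returned at $u$, and let $\bar a$ be a deterministic action with $\Delta_{\bar a}=0$.
Since $T_a=D_a+W\bar\pi_a$ and $T_{\hat a}\ge T_{\bar a}$, we have $W\Delta_{\hat a}\le D_{\hat a}-D_{\bar a}$, that is,
\begin{equation}\label{eq:basic}
\mu\Delta_{\hat a}\le D_{\hat a}-D_{\bar a}+(\mu-W)\Delta_{\hat a}.
\end{equation}

\textbf{Random anchors.}
The anchor $U=X+hZ$ has density $\mu(u)/\bar\mu$, and $\EE[\pi_a(X)\mid U=u]=\bar\pi_a(u)$ by Bayes' formula.
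As the test instance is independent of the data,
\begin{equation}\label{eq:split}
\ex_\lambda(\Gamma_{h,b,1})=\underbrace{\EE\pi_*(X)-\EE\max_a\bar\pi_a(U)}_{=:\,\mathrm{App}}
+\underbrace{\frac1{\bar\mu}\int\mu(u)\,\Delta_{\hat a(u)}(u)\,du}_{=:\,\mathrm{Est}}.
\end{equation}
For the same reason, every measurable choice of actions $u\mapsto a(u)$ satisfies
\begin{equation}\label{eq:app}
\mathrm{App}\le\EE\big[\pi_*(X)-\pi_{a(U)}(X)\big].
\end{equation}

\textbf{Validation.}
Given the first $n_1$ instances, the held-out losses of each of the $2n^2$ votes are i.i.d.\ in $[0,1]$.
Let $\hat\risk_\lambda$ denote their mean.
For any fixed grid point with vote $\Gamma^\circ$, we have $\risk_\lambda(\Gamma_n)\le\hat\risk_\lambda(\Gamma^\circ)+\max_\Gamma(\risk_\lambda-\hat\risk_\lambda)(\Gamma)$.
Theorem~\ref{ext:conc}~(b) yields
\begin{equation}\label{eq:val}
\EE\ex_\lambda(\Gamma_n)\le\EE\ex_\lambda(\Gamma^\circ)+\sqrt{\log(2n^2)/(2n_2)}.
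\end{equation}
The last term is $\mathcal O(n^{-1/2}\log n)=o(n^{-\beta/(2\beta+d)})$.

\subsection{Proof of Proposition~\ref{prop:dst}}
Let $N_y$ count the neighbors whose set contains $y$.
By \eqref{eq:pl}, $\pl_{\cq}(y)=2^{N_y-k}$, and $\tilde\bpa(\{y\})=\cq(\{y\})\le\pl_{\cq}(y)$.
In parts (i) and (iii), $N_y/k\to\pi_y(X)$ in probability by Theorem~\ref{ext:stone}.

\textbf{Part (i).}
Let $y$ be the maximizer at $X$.
With probability tending to one, $N_y-N_z>\log_2l$ for all $z\ne y$.
On this event,
\[
\cq(\{y\})\ge\pl_{\cq}(y)-\sum_{z\ne y}\pl_{\cq}(z)>\pl_{\cq}(y)/l>\max_{z\ne y}\cq(\{z\}),
\]
so $y$ is predicted.

\textbf{Part (ii).}
Independently of $X$, let $Y$ take the values $1,2,3$ with probabilities $3/8,3/8,1/4$.
Let $S=\{1,2\}$ if $Y\le2$, and $S=\{3\}$ otherwise.
Every intersection contains both or none of the labels $1$ and $2$, so $\{3\}$ is the only singleton that can have positive mass.
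It does whenever the nearest neighbor has the set $\{3\}$, which has probability $1/4$.
Predicting $3$ costs $\pi_1-\pi_3=1/2$.

\textbf{Part (iii).}
Each non-empty set other than $\{\hat y\}$ contains some $z\ne\hat y$.
Acceptance thus implies $1-\tilde\bpa(\{\hat y\})\le\sum_{z\ne\hat y}\pl_{\tilde\bpa}(z)<(l-1)\tilde\bpa(\{\hat y\})$.
Hence, $2^{N_{\hat y}-k}>1/l$ and $\max_yN_y/k>1-(\log_2l)/k$.
The probability of this event tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}
\textbf{Part (i).}
Consider the vote with $\zeta=b=1$ and $h=\lceil n^{1-1/(2d)}\rceil/n$, for which $h\to0$ and $\bar\mu\to\infty$.
Given $\delta>0$, choose Lipschitz functions $\pi'_a$ with $\sum_a\EE|\pi_a(X)-\pi_a'(X)|\le\delta$, and let $L'$ bound their Lipschitz constants.
Inserting a maximizer of $a\mapsto\pi_a'(u)$ into \eqref{eq:app} gives $\mathrm{App}\le2\delta+2L'h$.
So $\mathrm{App}\to0$.

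Since $\EE T_a=\mu\bar\pi_a$ and $\hat a$ maximizes $T_a$, we have $\mathrm{Est}\le2\sum_aJ_a$ with $J_a=\bar\mu^{-1}\int|T_a(u)-\EE T_a(u)|\,du$.
For $R>0$, we use $\operatorname{Var}T_a\le\mu$ and Cauchy-Schwarz on $\{\|u\|\le R+1\}$, and $\EE|T_a-\EE T_a|\le2\mu$ elsewhere.
This gives
\[
\EE J_a\le\sqrt{\mathrm{v}_d(R+1)^d/\bar\mu}+2\,\PP(\|X\|>R),
\]
so $\EE J_a\to0$.
Replacing one instance changes $J_a$ by at most $2/n_1$.
By Theorem~\ref{ext:conc}~(c) and the Borel-Cantelli lemma, $J_a\to0$ almost surely.
Thus, the excess risk of this vote tends to zero almost surely.

Finally, Theorem~\ref{ext:conc}~(c) gives $\PP(\max_\Gamma|\hat\risk_\lambda-\risk_\lambda|(\Gamma)>t)\le4n^2e^{-2n_2t^2}$, which is summable in $n$.
So this maximum tends to zero almost surely, and both claims follow.

\textbf{Part (ii).}
Let $\gamma_+(x)$ be the least positive value of $\pi_*(x)-\pi_y(x)$ over $y\in\cY$, or $\infty$ if there is none.
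By alignment and Markov's inequality, for every $t>0$,
\[
\ex_{0/1}(g_n)\le\PP\big(\pi_{g_n(X)}(X)<\pi_*(X)\mid\text{data}\big)\le\PP(\gamma_+(X)\le t)+\ex_1(g_n)/t.
\]
Let $n\to\infty$ and then $t\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
We have $\sigma_\lambda^2=\max_{t\in[1-\lambda,1]}t(1-t)$ and $\max_a\bar\pi_a\ge1-\lambda$.
As $t(1-t)$ is $1$-Lipschitz on $[0,1]$, every label satisfies $\bar\pi_y(1-\bar\pi_y)\le\sigma_\lambda^2+\Delta_y$.
So Lemma~\ref{lem:vote} always applies with $\sigma^2=\sigma_\lambda^2$ and $H=0$.

\textbf{Part (i).}
Note that $\rho\le1$, $n\rho^{1/\beta}\ge1$, and $n\rho^{d/\beta}=\rho^{-2}\log\bar s$.
Take $b=1$, $\theta=\rho/4$, and
\begin{equation}\label{eq:h}
h=\lceil n\rho^{1/\beta}\rceil/n\in[\rho^{1/\beta},2\rho^{1/\beta}].
\end{equation}
Then, $\theta^2\bar\mu/\log\bar s$ lies between two positive constants that depend only on $d$.
In particular, $\log(3+3\theta^2\bar\mu\bar s)\le C\log\bar s$.
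Every term in Lemma~\ref{lem:vote} is therefore at most $C\rho$, and \eqref{eq:val} concludes.

\textbf{Part (ii), upper bound.}
For $b=\beta$, polar coordinates give
\[
\kappa:=\int K_\beta^2=\mathrm{v}_d\Big(1-\frac{2d}{d+\beta}+\frac d{d+2\beta}\Big)=\frac{2\mathrm{v}_d\beta^2}{(d+\beta)(d+2\beta)}.
\]
Hence, for any parameters, $\eps=\eps_n(L,\sigma^2,\bar s)$ and $h_*=(\eps/L)^{1/\beta}$ satisfy
\begin{equation}\label{eq:balance}
n\kappa h_*^d\eps^2=2\sigma^2\log\bar s.
\end{equation}
Take $\sigma^2=\sigma_\lambda^2$, $\theta=\eps/\sigma^2$, $h=\lceil nh_*\rceil/n$, and $b=\lceil n\beta\rceil/n$.
Then, $\theta\to0$, $h\to0$, $h\sim h_*$ because $nh_*\to\infty$, and $n_1\sim n$.
Let $r=\int K_\beta^2/\int K_\beta$.
As $b\to\beta$ and $\|z\|^\beta=1-K_\beta(z)$ on the unit ball, dominated convergence gives
\[
\kappa_2\to\kappa,\qquad\kappa_2/\kappa_1\to r,\qquad\EE\|Z\|^\beta\to1-r.
\]
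By \eqref{eq:balance}, $\bar\mu\sim2\sigma^2\log\bar s/(r\eps^2)$.
So $\theta^2\bar\mu$ is of order $\log\bar s$, and $\log(3+3\theta^2\bar\mu\bar s)\sim\log\bar s$ since $\bar s\to\infty$.
Translation is continuous in $L^1$, uniformly on relatively compact sets, so $\omega(h)\to0$ uniformly over $\mathcal F$.
Lemma~\ref{lem:vote} now gives, uniformly over $\cP_n$,
\[
\EE\ex_\lambda(\Gamma_{h,b,1})\le(1+o(1))\Big((1-r)\eps+\frac{r\eps}2+\frac{r\eps}2\Big)=(1+o(1))\,\eps.
\]
By \eqref{eq:val}, the same bound holds for $\Gamma_n$.

\textbf{Part (iii), upper bound.}
By \eqref{eq:flip}, Assumption~\ref{ass:smooth} holds with $(1-p)L$ and $\bar s=l$.
The numbers $\bar\pi_y-p$ are non-negative and sum to $1-p$.
With $H=\sqrt{\log l}$, all but at most $H$ labels thus have $\bar\pi_y(1-\bar\pi_y)\le p(1-p)+1/H$.
We choose $\theta$, $h$, and $b$ as above for $\eps=\eps_n((1-p)L,p(1-p),l)$, and apply Lemma~\ref{lem:vote} with this $H$ and the variance bound $p(1-p)+1/H$.
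The additional term is of order $\sqrt{H/\bar\mu}=\mathcal O(\eps(\log l)^{-1/4})$.
So $\EE\ex_1(g_n)\le(1+o(1))\eps$ uniformly over $\cP'_n$.
The claim follows from \eqref{eq:flip} and the identity
\begin{equation}\label{eq:scale}
\eps_n\big((1-p)L,\,p(1-p),\,l\big)=(1-p)\,\eps_n\big(L,\,p/(1-p),\,l\big).
\end{equation}

\textbf{Part (iii), lower bound.}
We cover the cube densely with bumps and give each bump to a random label.
Fix $\vartheta\in(0,1)$ and an integer $J>\sqrt d$.
Let $\eps=\eps_n(L,p/(1-p),l)$, $h_*=(\eps/L)^{1/\beta}$, and let $X$ be uniform on $[0,1]^d$.
For $j\in\mathbb Z^d$, define
\[
\phi_j(x)=\vartheta\eps\,K_\beta(x/h_*-j/J)=\vartheta L\big(h_*^\beta-\|x-h_*j/J\|^\beta\big)_+,
\]
which lies in $\mathcal H(\beta,\vartheta L)$.
We keep the finitely many $j$ for which $\phi_j$ does not vanish on the cube.
Color $j$ by its coordinatewise residue modulo $2J$.
There are $G=(2J)^d$ colors, and two bumps of the same color are never positive at the same point.

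Assign disjoint groups of $m=\lfloor l/G\rfloor$ labels to the colors.
Independently for each $j$, draw $t_j$ uniformly from the group of its color.
Let $\psi_y=\sum_{j:t_j=y}\phi_j$ and consider the flipping model with the posterior \eqref{eq:eta}.
A sum of bumps of one color equals their maximum, so $\psi_y\in\mathcal H(\beta,\vartheta L)$.
For the same reason, $\Psi=\sum_j\phi_j$ lies in $\mathcal H(\beta,G\vartheta L)$ and $\Psi\le G\eps\to0$.
Thus, $\eta_y\in\mathcal H(\beta,\vartheta L(1+G/l))$, and the model belongs to $\cP'_n$ for large $n$.

Fix a learner $g$, a point $x$ of the cube, and an index $j$.
We condition on all $t_{j'}$ with $j'\ne j$ and apply Lemma~\ref{lem:plant} to the bump $\phi_j$ with $\delta=G\eps$.
By \eqref{eq:balance},
\[
I\le\frac{n(1-p)}{2p(1-G\eps)}\,\vartheta^2\eps^2\kappa h_*^d=\frac{\vartheta^2\log l}{1-G\eps}.
\]
Choose $\tau\in(0,1]$ with $(1+\tau)\vartheta^2<1$.
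Since $\log m\sim\log l\to\infty$, the lemma gives $\PP(g(x)=t_j)\to0$, uniformly in $g$, $x$, and $j$.
At most $G$ bumps are positive at $x$, so $\PP(\psi_{g(x)}(x)>0)\to0$ uniformly as well.
On the other hand, $x$ is within distance $\sqrt d\,h_*/J$ of the center of some bump.
Therefore,
\begin{equation}\label{eq:lower}
\EE\Big[\max_y\psi_y(x)-\psi_{g(x)}(x)\Big]\ge(1-o(1))\,\vartheta\big(1-(\sqrt d/J)^\beta\big)\,\eps.
\end{equation}
The integral of the left-hand side over the cube is the average of $\EE\ex_{0/1}(g)$ over the random models, which is at most the supremum over $\cP_n'$.
We divide by $\eps$, let $n\to\infty$, and then let $J\to\infty$ and $\vartheta\to1$.

\textbf{Part (ii), lower bound.}
Use the same construction on the first $l'=\lfloor\bar s\rfloor$ labels, with $p=\max\{1/2,1-\lambda\}$ and with $L/(1-p)$ in place of $L$.
The other labels never occur.
By \eqref{eq:flip}, these distributions belong to $\cP_n$, and $p(1-p)=\sigma_\lambda^2$.
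Set $\psi_a=0$ for the reject action and the unused labels, all of which have $\pi_a\le p$.
Then, every action satisfies
\[
\pi_*(x)-\pi_a(x)\ge(1-p)\big(\max_y\psi_y(x)-\psi_a(x)\big).
\]
The proof of \eqref{eq:lower} applies unchanged to learners that return any action.
Together with \eqref{eq:scale} and $\log l'\sim\log\bar s$, this proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:margin}}
Let $a_*(x)$ be a maximizer of $a\mapsto\pi_a(x)$.
Any other action loses at least $\gamma(x)$, so every rule satisfies
\begin{equation}\label{eq:bern}
\PP\big(\Gamma(X)\ne a_*(X)\big)\le M\rho^\alpha+\ex_\lambda(\Gamma)/\rho.
\end{equation}

\textbf{Part (i), upper bound.}
We first analyze $\Gamma^\circ=\Gamma_{h,1,0}$ with $h$ from \eqref{eq:h}.
Let $u=x$ lie in the support of $\PP_X$.
As $w\ge1/2$ within distance $h/2$, we have $\mu\ge c_1\rho^{-2}\log\bar s$ with $c_1=2^{-d-2}c_0$.
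We may assume $\rho^2\le c_1$, since otherwise the claim follows from $\ex_\lambda\le1$.
Then, $\theta=\sqrt{\log\bar s/\mu}\le1$ and $\chi(\theta)\mu\le\log\bar s$.
Lemma~\ref{lem:max}, \eqref{eq:var}, and Theorem~\ref{ext:conc}~(a) give
\[
\EE e^{\theta\max_aD_a}\le\bar s(2+2\bar s\log\bar s)\le4\bar s^3,\qquad
\EE e^{-\theta D_{\bar a}}\le\bar s,\qquad
\EE e^{\theta(\mu-W)}\le\bar s.
\]
If $\Delta_{\hat a}\ge t>0$, then one of $\max_aD_a$, $-D_{\bar a}$, and $\mu-W$ is at least $\mu t/3$ by \eqref{eq:basic}.
With $c_2=\sqrt{c_1}/3$, Markov's inequality and $\log\bar s\ge1$ yield
\[
\PP(\Delta_{\hat a}\ge t)\le\min\big\{1,\,6\bar s^{\,3-c_2t/\rho}\big\}\le6e^{3-c_2t/\rho}.
\]
Since $|\bar\pi_a-\pi_a(x)|\le Lh^\beta\le2L\rho$, the regret $Q=\pi_*(x)-\pi_{\hat a}(x)$ is at most $\Delta_{\hat a}+4L\rho$.
So $\PP(Q\ge t)\le Ce^{-c_2t/\rho}$ for all $t\ge0$.
As $Q=0$ or $Q\ge\gamma(x)$, Cauchy-Schwarz gives
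\[
\EE Q\le(\EE Q^2)^{1/2}\,\PP(Q\ge\gamma(x))^{1/2}\le C\rho\,e^{-c_2\gamma(x)/(2\rho)}.
\]
The margin condition gives $\EE e^{-c_2\gamma(X)/(2\rho)}=\int_0^\infty\PP(\gamma(X)\le2\rho t/c_2)e^{-t}dt\le C\rho^\alpha$.
Hence, $\EE\ex_\lambda(\Gamma^\circ)\le C\rho^{1+\alpha}$.

Next, we sharpen \eqref{eq:val}.
Condition on the first $n_1$ instances.
For a vote $\Gamma$, the variable $\xi=V_{a_*(X)}-V_{\Gamma(X)}\in[-1,1]$ has mean $\ex_\lambda(\Gamma)$, and $\EE\xi^2$ is at most the right-hand side of \eqref{eq:bern}.
Let $\hat\ex(\Gamma)$ be its mean over the held-out instances; $\Gamma_n$ minimizes $\hat\ex$.
From $e^t\le1+t+t^2$ on $[-1,1]$, we get
\[
\EE e^{-\rho\xi/2}\le\exp\Big(\frac\rho4\big(M\rho^{1+\alpha}-\ex_\lambda(\Gamma)\big)\Big).
\]
Thus, $\EE\exp\big(\tfrac{n_2\rho}{4}(\ex_\lambda-2\hat\ex)(\Gamma)\big)\le\exp\big(\tfrac{n_2\rho}4M\rho^{1+\alpha}\big)$.
We sum over the $2n^2$ votes, apply Jensen's inequality, and use $\hat\ex(\Gamma_n)\le\hat\ex(\Gamma^\circ)$ to obtain
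\[
\EE\ex_\lambda(\Gamma_n)\le2\,\EE\ex_\lambda(\Gamma^\circ)+M\rho^{1+\alpha}+\frac{4\log(2n^2)}{n_2\rho}.
\]
The last term is at most $C\rho^{1+\alpha}$, because $\rho^{2+\alpha}\ge n^{-(2\beta+\alpha\beta)/(2\beta+d)}$ and $\alpha\beta<d$.

\textbf{Part (ii), upper bound.}
For $\lambda=1$, $a_*(x)$ is a label, and it maximizes $\eta_y(x)$ by alignment.
So $\ex_{0/1}(g_n)$ is at most the left-hand side of \eqref{eq:bern}, and part (i) gives the claim.

\textbf{Part (i), lower bound.}
Let $J=\lceil\rho^{-1/\beta}\rceil$, so that $\rho/8\le(4J)^{-\beta}\le\rho$.
Split $[0,1]^d$ into cells of side $1/J$.
The \emph{core} of a cell is the concentric closed cube of half the side.
Let $X$ be uniform on the union of the cores.
Its density is $2^d$, and the mass of each cell equals its volume.

We check the condition on balls for $x$ in a core and $t\le1$.
If $t\le2\sqrt d/J$, the core contains a cube of side $t/(4\sqrt d)$ that contains $x$, and this cube lies in the ball of radius $t$.
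Otherwise, take a subcube of $[0,1]^d$ of side $t/(2\sqrt d)$ that contains $x$; all cells that meet it lie in the ball.
In both cases, the ball has mass at least $(4\sqrt d)^{-d}t^d$.

Let $A=[0,\lceil J\rho^{\alpha/d}\rceil/J]^d$.
Since $\alpha\beta<d$, we have $J\rho^{\alpha/d}\ge1$, so the side of $A$ lies in $[\rho^{\alpha/d},2\rho^{\alpha/d}]$.
With $c_3=\min\{L,1/4\}$, define for each cell $C_j\subseteq A$ the bump $\phi_j$, and one further function $\phi_{\rm out}$, by
\[
\phi_j(x)=c_3\min\{\dist(x,\RR^d\setminus C_j),1/(4J)\}^\beta,\qquad
\phi_{\rm out}(x)=c_3\min\{\dist(x,A),1\}^\beta.
\]
Let $l'=\lfloor\bar s\rfloor$ and $p=\max\{1/2,1-\lambda\}$.
Give each $\phi_j$ to an independent uniform label $t_j\in[l']$, and give $\phi_{\rm out}$ to label $1$.
Let $\psi_y$ be the sum of the functions given to $y$, and use the flipping model \eqref{eq:eta} on $[l']$.
No two of the functions are positive at the same point.
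So $\psi_y$ and $\Psi$ lie in $\mathcal H(\beta,c_3)$, and $\Psi\le c_3$.
As $1-p\le1/2$, Assumption~\ref{ass:smooth} holds.

On the support, exactly one $\psi_y$ is positive, and all labels in $[l']$ have $\pi_y\ge p\ge\pi_0$.
With $c_4=(1-p)c_3$, this gives
\[
\gamma(x)=(1-p)\Psi(x)\ge c_4\max\big\{\rho/8,\ \min\{\dist(x,A),1\}^\beta\big\}.
\]
Hence, $\PP(\gamma(X)\le c_4t)=0$ for $t<\rho/8$.
For $\rho/8\le t<1$,
\[
\PP(\gamma(X)\le c_4t)\le2^d\big(2\rho^{\alpha/d}+t^{1/\beta}\big)^d\le2^d\big(2\cdot8^{\alpha/d}+1\big)^dt^\alpha,
\]
and the final bound is trivial for $t\ge1$.
So the margin condition holds with $M_0=2^d(2\cdot8^{\alpha/d}+1)^dc_4^{-\alpha}$.

We apply Lemma~\ref{lem:plant} to $\phi_j$, conditionally on the other labels $t_{j'}$, with $\delta=1/4$ and $\tau=1$.
Since $p\ge1/2$ and $\bar s\le(l')^2$,
\[
I\le nc_3^2(4J)^{-2\beta}J^{-d}\le\tfrac1{16}n\rho^{2+d/\beta}=\tfrac1{16}\log\bar s\le\tfrac18\log l'.
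\]
At any $x$ in the core of $C_j$, a learner thus returns $t_j$ with probability at most $(l')^{-3/8}\le3^{-3/8}<2/3$.
Any other action loses at least $c_4\rho/8$, and $\PP_X(A)\ge\rho^\alpha$.
The average excess risk is therefore at least $c_4\rho^{1+\alpha}/24$.

\textbf{Part (ii), lower bound.}
Keep the distributions of $(X,S)$ just constructed, with $p=1/2$.
For $X$ in a cell $C_j\subseteq A$, redefine $Y$ to be $t_j$ if $t_j\in S$, and a uniform element of $S$ otherwise.
There, $\eta_{t_j}=\pi_{t_j}\ge1/2$.
The other $l'-1\ge2$ labels are exchangeable, so each has $\eta_y\le1/4$.
Outside $A$, the flipping model remains.
The distribution is label-aligned, and missing $t_j$ now costs at least $1/4$.
The observed data are unchanged, so the average excess error is at least $\rho^\alpha/12$. \qed

\section{Auxiliary Results}\label{app:aux}
Section~\ref{app:max} gives a maximal inequality that does not depend on the number of labels.
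Section~\ref{app:vote} bounds the risk of a single vote, and Section~\ref{app:plant} shows that a weakly favored label cannot be found.
We write $\chi(\theta)=e^\theta-1-\theta\ge0$. For $\theta\in[0,1]$, it satisfies $\chi(\theta)\le\theta^2(1+\theta)/2\le\theta^2$.

\subsection{A Maximal Inequality}\label{app:max}
\begin{lemma}\label{lem:max}
Let each of finitely many $D_a$ be a sum of independent centered variables in $[-1,1]$, with $\operatorname{Var}D_a=v_a$.
For $\theta>0$ and any dependence between the $D_a$,
\[
\EE\max_ae^{\theta D_a-\chi(\theta)v_a}\le2+2\chi(\theta)\sum_av_a.
\]
\end{lemma}
\begin{proof}
Since $e^t\ge2t$, we have $e^t\le2+2\chi(t)$ for all real $t$.
The maximum is thus at most $2+2\sum_ae^{-\chi(\theta)v_a}\chi(\theta D_a)$.
By Theorem~\ref{ext:conc}~(a), $\EE\chi(\theta D_a)=\EE e^{\theta D_a}-1\le e^{\chi(\theta)v_a}-1$.
So the $a$-th summand has mean at most $1-e^{-\chi(\theta)v_a}\le\chi(\theta)v_a$.
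\end{proof}

\subsection{Risk of a Vote with a Random Anchor}\label{app:vote}
Let $\omega(h)\in[0,1]$ be the supremum, over $\|z\|\le h$, of the total variation distance between the distributions of $X$ and $X+z$.

\begin{lemma}\label{lem:vote}
Let Assumption~\ref{ass:smooth} hold.
Suppose that, at every anchor with $\mu>0$, all but at most $H$ labels satisfy $\bar\pi_y(1-\bar\pi_y)\le\sigma^2+\Delta_y$.
Then, for $\theta\in(0,1/2)$ and $\Upsilon=(1+2h)^d$,
\begin{multline*}
\EE\ex_\lambda(\Gamma_{h,b,1})\le(1+\omega(h))\,Lh^\beta\,\EE\|Z\|^\beta\\
+\frac1{1-2\theta}\Bigg[\frac{\theta(1+\theta)\kappa_2}{2\kappa_1}(\sigma^2+2Lh^\beta)
+\frac{\Upsilon\log(3+3\theta^2\bar\mu\bar s)}{\theta\bar\mu}+\sqrt{\frac{H\Upsilon}{\bar\mu}}\Bigg].
\end{multline*}
\end{lemma}
\begin{proof}
We bound the two terms of \eqref{eq:split}.

\emph{Approximation.}
Insert a maximizer of $a\mapsto\pi_a(u)$ into \eqref{eq:app}.
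H\"older continuity gives
\[
\mathrm{App}\le Lh^\beta\EE\|Z\|^\beta+\EE[\pi_*(X)-\pi_*(U)].
\]
Put $f_z(x)=\pi_*(x)-\pi_*(x+z)$.
As $\pi_*\in\mathcal H(\beta,L)$, we have $|f_z|\le L\|z\|^\beta$.
Moreover, $f_{-z}(x)=-f_z(x-z)$.
For $\|z\|\le h$, it follows that
\[
\EE[f_z(X)+f_{-z}(X)]=\EE f_z(X)-\EE f_z(X-z)\le2L\|z\|^\beta\omega(h).
\]
Since $Z$ is symmetric, $\EE[\pi_*(X)-\pi_*(U)]\le\omega(h)Lh^\beta\EE\|Z\|^\beta$.

\emph{Estimation.}
Fix an anchor with $\mu>0$, and let $B$ be its set of exceptional labels.
For each label $y$,
\[
\EE[(V_y-\bar\pi_y)^2\mid X]=\bar\pi_y(1-\bar\pi_y)+(1-2\bar\pi_y)(\pi_y(X)-\bar\pi_y),
\]
and $|\pi_y(X)-\bar\pi_y|\le2Lh^\beta$ whenever $w>0$.
So every action $a\notin B$, including $a=0$, has $v_a\le\nu(\sigma^2+2Lh^\beta)+\mu\Delta_a$.
Consequently,
\[
D_{\hat a}\le\max_a\Big(D_a-\frac{\chi(\theta)}\theta v_a\Big)
+\frac{\chi(\theta)}\theta\Big(\nu(\sigma^2+2Lh^\beta)+\mu\Delta_{\hat a}\Big)
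+\Big(\sum_{a\in B}D_a^2\Big)^{1/2}.
\]
Indeed, all three terms are non-negative, the first because $D_0=v_0=0$.
The first two cover the case $\hat a\notin B$, and the third covers $\hat a\in B$.

By Lemma~\ref{lem:max}, Jensen's inequality, and \eqref{eq:var}, the first term has mean at most $\theta^{-1}\log(2+2\theta^2\mu\bar s)$.
The third has mean at most $\sqrt{H\mu}$.
Furthermore, $\EE D_{\bar a}=0$, and Cauchy-Schwarz with $\Delta_{\hat a}^2\le\Delta_{\hat a}$ gives
\[
\EE[(\mu-W)\Delta_{\hat a}]\le\sqrt{\mu\,\EE\Delta_{\hat a}}\le\theta\mu\,\EE\Delta_{\hat a}+\frac1{4\theta}.
\]
We insert these bounds into \eqref{eq:basic} and use $2e^{1/4}\le3$ to get
\[
(1-2\theta)\,\mu\,\EE\Delta_{\hat a}\le\frac{\theta(1+\theta)}2\,\nu\,(\sigma^2+2Lh^\beta)+\frac{\log(3+3\theta^2\mu\bar s)}\theta+\sqrt{H\mu}.
\]
It remains to integrate over $u$.
The function $\mu$ vanishes outside $[-h,1+h]^d$, which has volume $\Upsilon\ge1$.
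We have $\int\mu=\bar\mu$ and $\int\nu=\bar\mu\kappa_2/\kappa_1$.
By concavity, the integrals of the logarithm and of the square root over this cube are at most $\Upsilon\log(3+3\theta^2\bar\mu\bar s)$ and $\sqrt{H\Upsilon\bar\mu}$, respectively.
Dividing by $(1-2\theta)\bar\mu$ bounds $\EE\,\mathrm{Est}$ as claimed.
\end{proof}

\subsection{Finding a Planted Label}\label{app:plant}
Fix $\PP_X$ and $p\in(0,1)$.
Functions $\psi_1,\dots,\psi_l\ge0$ with $\Psi=\sum_y\psi_y<1$ define a flipping model through
\begin{equation}\label{eq:eta}
\eta_y=\psi_y+(1-\Psi)/l.
\end{equation}

\begin{lemma}\label{lem:plant}
Let $\phi\ge0$ satisfy $\Psi+\phi\le\delta<1$.
For $t\in[l]$, let $P_t$ be the distribution of $(X,S)$ after replacing $\psi_t$ by $\psi_t+\phi$, and put
\[
I=\frac{n(1-p)}{2p(1-\delta)}\,\EE\phi(X)^2.
\]
For every set $\mathcal T$ of $m$ labels, every $\tau\in(0,1]$, and every possibly randomized function $\hat t$ of $n$ observations,
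\[
\frac1m\sum_{t\in\mathcal T}P_t^n(\hat t=t)\le\big(e^{(1+\tau)I}/m\big)^{\tau/(1+\tau)}.
\]
\end{lemma}
\begin{proof}
Let $P_0$ be the distribution without $\phi$.
Let $\mathbb Q$ be the distribution of a set that contains each label independently with probability $p$, and write $F=|S|/l$.
Given $X=x$, the candidate set of a flipping model has density $p^{-1}\sum_{y\in S}\eta_y(x)$ with respect to $\mathbb Q$.
The conditional densities $f_0$ and $f_t$ thus vanish at $S=\emptyset$ and satisfy
\[
f_0\ge(1-\Psi)F/p,\qquad f_t-f_0=\phi\,(V_t-F)/p.
\]
For $S\neq\emptyset$, let $\ell=f_t/f_0$.
Then, $\ell\ge\ell_0:=(1-\Psi-\phi)/(1-\Psi)\in(0,1]$.
By exchangeability, $\EE_{\mathbb Q}[(V_t-F)^2\mid F]=F(1-F)$, so
\[
\EE_0[(\ell-1)^2\mid X]\le\frac{\phi^2}{p(1-\Psi)}\,\EE_{\mathbb Q}\bigg[\frac{(V_t-F)^2}{F}\ind{F>0}\bigg]\le\frac{(1-p)\phi^2}{p(1-\Psi)}.
\]
On $[\ell_0,\infty)$, the second derivative of $z\mapsto z^{1+\tau}$ is at most $\tau(1+\tau)/\ell_0$.
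Taylor's formula at $1$ and $\EE_0[\ell\mid X]=1$ give
\[
\EE_0[\ell^{1+\tau}\mid X]\le1+\frac{\tau(1+\tau)(1-p)\phi^2}{2p(1-\delta)}.
\]
By independence, $\EE_0(dP_t^n/dP_0^n)^{1+\tau}\le e^{\tau(1+\tau)I}$.
H\"older's inequality now yields $P_t^n(\hat t=t)\le e^{\tau I}P_0^n(\hat t=t)^{\tau/(1+\tau)}$.
We average over $t\in\mathcal T$, using concavity and $\sum_tP_0^n(\hat t=t)\le1$.
\end{proof}

\section{External Theorems}\label{app:ext}
The proofs use the following standard results.

\begin{theorem}[Bennett, Hoeffding, and McDiarmid; see \citealp{BLM13}, Chapters~2 and~6]\label{ext:conc}
\leavevmode
\begin{enumerate}
\item[(a)] If $D$ is a sum of independent centered variables in $[-1,1]$, then $\EE e^{\theta D}\le\exp((e^\theta-1-\theta)\operatorname{Var}D)$ for all $\theta>0$.
\item[(b)] If each of $\xi_1,\dots,\xi_m$ is an average of $N$ independent variables in $[0,1]$, then $\EE\max_j(\EE\xi_j-\xi_j)\le\sqrt{\log m/(2N)}$.
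\item[(c)] If a function $\xi$ of $N$ independent variables changes by at most $c$ when one of them is replaced, then $\PP(|\xi-\EE\xi|>t)\le2\exp(-2t^2/(Nc^2))$ for all $t>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\citealp{Sto77}]\label{ext:stone}
Let $(X,V),(X_1,V_1),(X_2,V_2),\dots$ be i.i.d.\ in $\RR^d\times[0,1]$.
If $k\to\infty$ and $k/n\to0$, then the average of the $V_i$ over the $k$ nearest neighbors of $X$ among $X_1,\dots,X_n$, with ties broken at random, converges to $\EE[V\mid X]$ in $L^1$.
\end{theorem}

\end{document}
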